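\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cube}{\{0,1\}^n}
\newcommand{\RLWE}{\ensuremath{\mathsf{RLWE}}}
\newcommand{\Pub}{\mathsf{Pub}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\re}{Re}

\title{Quantum hardness of learning random shallow networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cryptographic lower bounds for quantum learning usually concern circuits that are wired to evaluate a cryptosystem. We show that independent random weights suffice. Assuming that Ring-Learning with Errors (\RLWE) with sub-exponential modulus is hard for polynomial-size quantum circuits, we prove the following.
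\begin{enumerate}
\item \textbf{Random networks are pseudo-random functions.} Take one hidden layer of threshold gates with independent random integer weight vectors, each used with every bias, and independent output weights in $[0,1)$. The first $n$ fractional bits of its output form a quantum-secure pseudo-random function, even when the hidden weights are public. The same holds for random Fourier features with large Gaussian output weights. Hence a typical network of either kind, read modulo one, cannot be weakly learned with quantum membership queries.
\item \textbf{Random commuting Hamiltonians generate pseudo-random states.} Both networks, used as diagonal Hamiltonians, turn $\ket{+}^{\otimes n}$ into a pseudo-random state. So does a Hopfield Hamiltonian with independent terms and any unbounded interaction order. This proves, from a standard assumption, analogues of the Hamiltonian phase state conjecture of Bostanci, Haferkamp, Hangleiter and Poremba in which weighted sums replace parities.
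\end{enumerate}
The main technique is a security proof for the Banerjee--Peikert--Rosen function when its multipliers are uniform and public instead of short and secret.
\end{abstract}

\section{Introduction}

Quantum learning theory asks which functions become easy to learn when data arrive in superposition. A central test case, proposed by Aaronson, is the class of shallow neural networks. Arunachalam, Grilo and Sundaram~\cite{AGS} showed that constant-depth threshold circuits remain hard under the uniform distribution, even with quantum membership queries, unless \RLWE\ is easy. Their hard circuits evaluate the pseudo-random function (PRF) of Banerjee, Peikert and Rosen~\cite{BPR}. The same function underlies later lower bounds for learning quantum states and unitaries~\cite{ZLK,FPVY}.

Such a theorem says that the class contains hard circuits. Those circuits perform exact arithmetic in a number ring, and they look nothing like a network whose weights were drawn at random. A quantum learner could fail on them and still succeed on almost every network. The same gap appears in quantum pseudo-randomness. Random dynamics are widely expected to produce pseudo-random states, but the security proofs apply to dynamics with a PRF built into them~\cite{JLS,BHHP}. This leads to the question we study.
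\begin{quote}
Is a shallow network with \emph{independent random weights} already hard for quantum learners, under the assumption that makes the specially wired ones hard?
\end{quote}
We answer it positively for networks with one hidden layer whose output is read modulo one. This is how the output is read when the network specifies the phases of a quantum state.

\subsection{Network and learning models}\label{sec:models}

We consider three random functions $t:\cube\to\mathbb{R}$. Each is a sum of $L$ independent, identically distributed terms, and all the parameters below are independent. Write $[M]=\{0,\dots,M-1\}$.

\paragraph{Threshold networks.} Draw $w_j$ uniformly from $[M]^n$ and $\theta_{j,b}$ uniformly from $[0,1)$, and set
\begin{equation}\label{eq:thr}
t(x)=\sum_{j=1}^L\sum_{b=0}^{nM}\theta_{j,b}\,\mathbf{1}[w_j\cdot x\ge b].
\end{equation}
Modulo one this is $\sum_j T_j(w_j\cdot x)$, where the tables $T_j$ have independent uniform entries. The reason is that an integer triangular matrix with unit diagonal preserves the uniform distribution on a torus. For the same reason, the ReLU gates $\max(0,w_j\cdot x-b+1)$ give the same distribution.

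\paragraph{Fourier networks.} Draw $w_j$ uniformly from $[0,2\pi)^n$ and $\theta_j,\theta_j'$ from $\mathcal{N}(0,\tau^2)$, and set
\begin{equation}\label{eq:fou}
t(x)=\sum_{j=1}^L\big(\theta_j\cos(w_j\cdot x)+\theta_j'\sin(w_j\cdot x)\big).
\end{equation}
This is the random feature model of Rahimi and Recht~\cite{RR}.

\paragraph{Hopfield networks.} Draw $w_j\in[M]^n$, $r_j\in\{1,\dots,K\}$ and $\theta_j\in[0,1)$ uniformly, and set
\begin{equation}\label{eq:hop}
t(x)=\sum_{j=1}^L\theta_j\,(w_j\cdot x)^{r_j}.
\end{equation}
This is a mixed-order version of the energy of a dense associative memory~\cite{KH}.

\paragraph{What the learner sees.} The \emph{hidden layer} $W$ consists of the $w_j$, together with the $r_j$ in~\eqref{eq:hop}. We always give $W$ to the learner, so only the output weights are unknown. Writing $\iota$ for the imaginary unit, a network defines a concept, a unitary and a state:
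\[
f_t(x)=\lfloor 2t(x)\rfloor\bmod 2,\qquad D_t\ket{x}=e^{2\pi\iota t(x)}\ket{x},\qquad \ket{\psi_t}=D_t\ket{+}^{\otimes n}.
\]
Depending on the problem, the learner has quantum membership queries to $f_t$, oracle access to $D_t$, or copies of $\ket{\psi_t}$. One membership query produces a uniform quantum example.

\subsection{Strengths of quantum access against periodic outputs}

Reading a function modulo one often makes it hard to learn from classical examples. A single noisy periodic neuron is already as hard as worst-case lattice problems~\cite{SZB}. Quantum access tends to remove this hardness. Learning with Errors is easy from quantum samples~\cite{GKZ}, and periodic neurons have efficient quantum learners~\cite{LGM}. Likewise, if $t$ is any combination of polynomially many parities, then $D_t$ is easily distinguished from a random diagonal unitary (Appendix~\ref{app}). So the periodic output alone does not explain our results.

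\paragraph{Related work.} The closest work on random ensembles is that of Bostanci, Haferkamp, Hangleiter and Poremba~\cite{BHHP}. They conjecture that $\ket{\psi_t}$ is pseudo-random when $t$ is a random combination of random parities. They support the conjecture with a worst-case to average-case reduction and a design property, and propose it as a new assumption that may be weaker than one-way functions. Daniely and Vardi~\cite{DV} prove hardness for networks with random weights, using classical examples from an adversarial input distribution. Recent work~\cite{DJK,Qian} obtains low-depth strong and weak PRFs from weaker assumptions than ours, again by explicit design.

Our starting point is the function of~\cite{BPR}, its hybrid argument, and Zhandry's extension of that argument to quantum queries~\cite{Zha}. That proof needs short secret multipliers. The SPRING family~\cite{SPRING} uses uniform multipliers and a small modulus, without a reduction. Both~\cite{BPR,SPRING} evaluate subset products through discrete logarithms, as we do in Section~\ref{sec:thr}. The key-homomorphic PRFs of~\cite{BLMR,BP} have public parameters, but rely on short matrices or repeated bit decomposition.

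\subsection{Our results}

The table summarizes the results. Each row holds for every sufficiently large polynomial width $L$. The two rings are defined in Section~\ref{sec:rings}, and the cyclotomic one is the ring used in~\cite{AGS}.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}\hline
Network & Parameters & Pseudo-random given $W$ & Assuming \RLWE\ over\\\hline
Threshold & $M$ a large polynomial & $f_t$, $D_t$, $\ket{\psi_t}$ & either ring\\\hline
Fourier & $\log\tau$ a large polynomial & $f_t$, $D_t$, $\ket{\psi_t}$ & the real ring\\\hline
Hopfield & $M$ a large polynomial, $\omega(1)\le K\le n$ & $\ket{\psi_t}$ & either ring\\\hline
\end{tabular}
\end{center}

\subsubsection{Uniform multipliers vs.\ short multipliers}

Let $R$ be the ring and let $R_q=R/qR$, for a suitable sub-exponential modulus $q$.

\begin{result}[Theorem~\ref{thm:uniform}]\label{res:1}
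Let $h_1,\dots,h_n$ be public uniformly random units of $R_q$, and let the key $\theta\in R_q$ be uniform. The leading bits of the constant coefficient of $\theta\prod_i h_i^{x_i}$ form a quantum-secure PRF.
\end{result}

The proof in~\cite{BPR} inserts a small error after each multiplication. One multiplication by a uniform element makes that error uniform, so the proof does not apply here. We get around this in three steps.

First we replace $h_i$ by an \RLWE\ sample $\alpha s_i+e_i$, with the same $\alpha$ for every $i$. The subset product becomes $P_x(\alpha)$, where $P_x(Y)=\prod_i(s_iY+e_i)^{x_i}$ has short coefficients. Multiplying such linear polynomials formally is an idea familiar from homomorphic encryption~\cite{BV}.

Second, since the coefficients are short, the leading bits of $\theta P_x(\alpha)$ depend essentially only on the leading bits of $\theta,\theta\alpha,\dots,\theta\alpha^n$. When $q$ is large enough, those bits are jointly uniform. So we may replace these $n+1$ elements by \emph{independent} keys $a_0,\dots,a_n$.

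Third, multiplication by $s_iY+e_i$ acts on the keys by a short linear map, which controls the errors. The identity
\[
s_ia_{l+1}+e_ia_l=s_i(a_{l+1}-\alpha a_l)+h_ia_l
\]
shows that its outputs are fresh \RLWE\ samples, even when $h_i$ is known. The usual hybrid argument can now be run.

\subsubsection{Conditional hardness of learning random networks}

\begin{result}[Theorems~\ref{thm:thr} and~\ref{thm:fou}, Corollary~\ref{cor:learn}]
For a random threshold or Fourier network, the first $n$ fractional bits of $t$ form a quantum-secure PRF given $W$. No efficient quantum learner predicts $f_t$ with non-negligible advantage, on average over the network.
\end{result}

For~\eqref{eq:thr}, the concept $f_t$ is a shallow threshold circuit: compare $t$ with each positive multiple of $1/2$ and take an alternating sum. So this is an average-case form of the polynomial-time lower bound of~\cite{AGS}, with the first layer revealed.

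The networks contain no ring, and the proof has to supply one. It views the weights leaving input $i$, across many hidden units, as the coordinates of a single ring element. For integer weights we use Chinese remainder coordinates. For real weights we use the real embeddings of the ring. In both cases, independent weights correspond to an element that is uniform modulo $q$, which is why Result~\ref{res:1} and its proof are needed.

\subsubsection{Conditional pseudo-randomness of random phase states}

\begin{result}[Theorems~\ref{thm:states} and~\ref{thm:hop}]
For all three networks, polynomially many copies of $\ket{\psi_t}$ are indistinguishable from copies of a Haar-random state, given $W$. For the first two, $D_t$ is indistinguishable from a uniformly random diagonal unitary.
\end{result}

To our knowledge, no sum of polynomially many independent, generic commuting terms was previously known to generate pseudo-random states under a standard assumption. The result also bears on the question in~\cite{AGS} about learning shallow quantum circuits. For~\eqref{eq:thr}, $D_t$ consists of three stages of commuting gates: add each $w_j\cdot x$ into a register of $O(\log n)$ qubits, apply a random diagonal gate to each register, and subtract. Only the middle stage is unknown. These states are also restricted Boltzmann machine states~\cite{CT}, so tomography of that family~\cite{Tor} is intractable in general.

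\subsection{Open questions}

\paragraph{Parity terms.} We do not prove the conjecture of~\cite{BHHP} itself. By Appendix~\ref{app}, a proof must use the fact that the adversary has only copies of the state.

\paragraph{Smaller parameters.} Our polynomial bounds on $L$ and $M$ are large, and the Fourier model needs exponentially large $\tau$. Does polynomial $\tau$ suffice? Can the threshold model use a single random bias for each weight vector?

\paragraph{Other assumptions.} Do the same ensembles have reductions from plain Learning with Errors?

\subsection*{Organization}
Section~\ref{sec:prelim} collects general tools. Section~\ref{sec:crypto} states the assumption and proves the main lemma and Result~\ref{res:1}. Section~\ref{sec:nets} treats random networks, and Section~\ref{sec:states} treats their phase states.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout, $N=2^n$, logarithms are binary, and inequalities are asserted for sufficiently large $n$. Let $\T=\mathbb{R}/\Z$, and let $|v|_\T$ be the distance from $v$ to $\Z$. We write $\{v\}$ for the fractional part and $[v]_k=\lfloor2^k\{v\}\rfloor$ for its first $k$ bits. Adversaries are polynomial-size quantum circuits.

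An adversary that is given a real number reads polynomially many of its bits. Our reductions sample and compute real numbers to a sufficiently large polynomial number of bits. This changes all probabilities negligibly, and we suppress it.

\subsection{Cryptographic primitives}

\begin{definition}
Let $W$ and $g:\cube\to\mathcal{Y}$ be jointly distributed, with $\mathcal{Y}$ finite. We call $g$ \emph{pseudo-random given $W$} if no adversary with input $W$ and quantum oracle access distinguishes $g$, with non-negligible advantage, from a uniform function independent of $W$. A function $t$ with values in $\mathbb{R}$ or $\T$ is \emph{pseudo-random to $k$ bits} given $W$ if $[t]_k$ is pseudo-random given $W$.
\end{definition}

This property survives deleting part of $W$, and appending data sampled efficiently from $W$ with fresh coins. It also survives conditioning on an efficiently testable event of $W$ that has probability at least $1/2$.

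\begin{fact}[Zhandry~\cite{Zha,Zha2}]\label{fact:zh}
Consider a quantum algorithm making $Q$ queries.
\begin{enumerate}
\item For any distribution $\mathcal{D}$ on a finite set, it distinguishes the following with advantage $O(Q^3/r)$: a function with independent values from $\mathcal{D}$, and $y\mapsto z_{\pi(y)}$, where $z_0,\dots,z_{r-1}$ are independent samples from $\mathcal{D}$ and $\pi$ is a uniform function into $[r]$.
\item It behaves identically on a uniform function and on a $2Q$-wise independent function.
\end{enumerate}
\end{fact}

\begin{lemma}[Rounding]\label{lem:round}
Let $k\le4n$, $\eta=2^{-k}N^{-2}$ and $1/\eta\le q'\le2^{\poly(n)}$. Let $g:\cube\to\Z_{q'}$ be pseudo-random given $W$, and let $o:\cube\to\T$ be efficiently computable from $W$. Suppose that a random function $t$ satisfies the following.
\begin{enumerate}
\item Except with negligible probability, $|t(x)-g(x)/q'-o(x)|_\T\le\eta$ for all $x$.
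\item For each $x$, the value $t(x)\bmod1$ lies in any given arc of length $2\eta$ with probability at most $4\eta$.
\end{enumerate}
Then $t$ is pseudo-random to $k$ bits given $W$.
\end{lemma}
\begin{proof}
The probability that some $t(x)$ is within $\eta$ of a multiple of $2^{-k}$ is at most $N\cdot2^k\cdot4\eta=4/N$. So $[t]_k$ equals $[g/q'+o]_k$ everywhere, except with negligible probability. The latter oracle can be simulated from $W$ and $g$, so we may replace $g$ by a uniform function. Given $W$, its values are then independent, and each is within statistical distance $2^k/q'\le N^{-2}$ of uniform. Sum over the $N$ inputs.
\end{proof}

\subsection{Equidistribution on the torus}

\begin{lemma}\label{lem:smooth}
Let $Z$ be a random point of $\T^D$ and $C$ a positive integer. Suppose $|\E\, e^{2\pi\iota c\cdot Z}|\le\varepsilon$ for every nonzero $c\in\Z^D$ with $\|c\|_\infty<C$. Then for any $\delta>0$, $Z$ can be coupled with a uniform $U\in\T^D$ so that all their coordinates differ by at most $\delta$, except with probability $D/(2C\delta)+(2C)^D\varepsilon$.
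\end{lemma}
\begin{proof}
Add to each coordinate independent noise whose density is the Fej\'er kernel $C^{-1}(\sin\pi Cv/\sin\pi v)^2$. This density is at most $1/(4Cv^2)$ on $[-1/2,1/2]$, so the noise exceeds $\delta$ in magnitude with probability at most $1/(2C\delta)$. Its Fourier coefficients vanish at frequencies of magnitude at least $C$. Hence the density of the noisy point differs from $1$ by at most $(2C)^D\varepsilon$. Couple that point optimally with $U$.
\end{proof}

\section{Hardness assumptions and cryptographic constructions}\label{sec:crypto}

\subsection{Rings}\label{sec:rings}
Let $d$ be a power of two. We use two rings of integers of degree $d$.
\begin{itemize}
\item The \emph{cyclotomic ring} is $\Z[X]/(X^d+1)$, with basis $\beta_k=X^k$ for $k\in[d]$.
\item The \emph{real ring} is $\Z[\zeta+\zeta^{-1}]$, where $\zeta$ is a primitive $4d$-th root of unity. Its basis is $\beta_0=1$ and $\beta_k=\zeta^k+\zeta^{-k}$ for $1\le k<d$.
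\end{itemize}
Let $R$ be either ring and let $\K=R\otimes\mathbb{R}$. For $v=\sum_kv_k\beta_k$, put $\|v\|=\max_k|v_k|$ and $\ct(v)=v_0$. Floors and fractional parts act on coefficients. The norm of an element of $R_q$ is that of its shortest lift. We need the following standard properties.

\begin{enumerate}
\item[(R1)] $\|vv'\|\le\Lambda\|v\|\|v'\|$, where $\Lambda=2d^2$.
\item[(R2)] The field norm of a nonzero $v\in R$ has absolute value between $1$ and $(2d\|v\|)^d$.
\item[(R3)] For a prime $p\equiv1\pmod{4d}$, there is an isomorphism $R_p\cong\mathbb{F}_p^d$, computable in time $\poly(p)$.
\item[(R4)] For each nonzero $c\in\Z^d$ there is a nonzero $c^*\in R$ with $\|c^*\|\le2\|c\|_\infty$ and $\ct(c^*v)=2\sum_kc_kv_k$ for all $v\in\K$. In the two rings, take $c^*=2\sum_kc_kX^{-k}$ and $c^*=2c_0+\sum_{k\ge1}c_k\beta_k$ respectively.
\item[(R5)] The real ring has $d$ real embeddings, given by $\sigma_j(\beta_k)=2\cos(\pi k(2j-1)/2d)$ for $k\ge1$ and $1\le j\le d$. They identify the algebra $\K$ with $\mathbb{R}^d$. The matrix $V=(\sigma_j(\beta_k))_{j,k}$ satisfies $V^{\top}V=\mathrm{diag}(d,2d,\dots,2d)$. Consequently
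\[
\ct(v)=\tfrac1d\textstyle\sum_j\sigma_j(v),\qquad\|v\|\le\max_j|\sigma_j(v)|\le2d\|v\|,\qquad|\det V|\ge1.
\]
\end{enumerate}
We also adjoin $\iota$ formally, writing $\bar R=R\oplus\iota R$, and similarly $\bar R_q$ and $\bar\K$. The norm on these is the larger of the norms of the two parts.

\subsection{Ring-LWE}

\begin{assumption}\label{ass}
There are a constant $\gamma>0$, a polynomial $B=B(d)\ge1$, and an efficiently sampleable distribution $\chi$ on $\{v\in R:\|v\|\le B\}$ such that the following holds for every sequence of moduli $q\le2^{d^\gamma}$. For $s\sim\chi$, polynomially many samples $(\alpha,\alpha s+e)$, with independent uniform $\alpha\in R_q$ and $e\sim\chi$, are indistinguishable from uniform pairs by $\poly(d)$-size quantum circuits.
\end{assumption}

This is the normal form of \RLWE, and $\chi$ is usually a truncated discrete Gaussian. For the cyclotomic ring it is the polynomial-hardness assumption of~\cite{AGS}, stated for circuits. Worst-case reductions from ideal lattice problems are known for cyclotomic rings~\cite{LPR} and for every number field and modulus~\cite{PRS}. \emph{We make Assumption~\ref{ass} from here until the appendix.} Statements about Fourier networks need it for the real ring. The others need it for either one of the two rings.

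\paragraph{Parameters.} Let $d$ be the least power of two with $d^\gamma\ge n^5$, and let $m=n^4$. We take $q=p_1\cdots p_m$, a product of distinct primes with
\[
p_j\equiv1\pmod{4d},\qquad 4dmn<p_j\le p_{\max}=\poly(n).
\]
To find them, let $D'$ be the least power of two that is at least $8dmn$. Linnik's theorem says that every residue class coprime to $D'$ contains a prime of size $\poly(D')$. Apply it to the classes $1+4dj$ with $mn\le j<mn+m$. Then $2^{15n^4}\le q\le2^{n^5}$, so the assumption covers $q$.

By (R3), $R_q$ is a product of $dm$ prime fields, which we call \emph{slots}. We also fix
\[
E=2^{5n^2},\qquad\delta=2^{-6n^2},\qquad C=2^{12n^2}.
\]

\begin{fact}\label{fact:rlwe}
(a) For uniform $\alpha$ and independent $s_i,e_i\sim\chi$, the tuple $(\alpha,\alpha s_1+e_1,\dots,\alpha s_n+e_n)$ is indistinguishable from uniform. (b) Given one genuine \RLWE\ sample, further samples with the same secret are indistinguishable from uniform pairs.
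\end{fact}
\begin{proof}
For (a), replace one entry at a time, sampling the other entries from $\alpha$. In (b), both distributions are indistinguishable from the one in which all samples are uniform.
\end{proof}

\subsection{Products of linear polynomials}

The next definition covers both the integer and the real constructions.

\begin{definition}\label{def:plant}
A \emph{planted instance} consists of a uniform $\alpha\in R_q$ and, independently for $i=1,\dots,n$:
\begin{itemize}
\item elements $s_i,e_i\sim\chi$ and $h_i=\alpha s_i+e_i\in R_q$;
\item side information $\rho_i$, sampled efficiently from $(\alpha,h_i)$;
\item an element $u_i\in R$ with $\|u_i\|\le N^3$, computed efficiently from $(\alpha,s_i,e_i,\rho_i)$.
\end{itemize}
Its public part is $\Pub=(\alpha,(h_i,\rho_i)_i)$. We require an efficient \emph{linearization} algorithm. Given $\alpha,h_i,\rho_i$ and any $a\in R_q$, it returns $z,c\in R_q$ with
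\begin{equation}\label{eq:lin}
\|u_ia+s_iz-c\|\le\poly(n).
\end{equation}
\end{definition}

Fix $\lambda_0,\lambda_1,\mu_0,\mu_1\in\Z[\iota]$ of absolute value at most $N$, such that $\lambda_0\mu_1-\lambda_1\mu_0$ is invertible modulo $q$. For $x\in\cube$ define
\[
P_x(Y)=\prod_{i=1}^n\big(\lambda_{x_i}+\mu_{x_i}(s_iY+u_i)\big)=\sum_{l=0}^nP_{x,l}Y^l\in\bar R[Y].
\]
Each factor multiplies the largest coefficient norm by at most $2N(1+\Lambda(B+N^3))\le N^5$. Hence $\|P_{x,l}\|\le E$.

\begin{lemma}\label{lem:tree}
Let $a_0,\dots,a_n\in\bar R_q$ be uniform and independent of each other and of the planted instance, and let $G(x)=\sum_la_lP_{x,l}$. There is a random function $\widetilde G:\cube\to\bar R_q$ that is pseudo-random given $\Pub$ and always satisfies $\|\widetilde G(x)-G(x)\|\le E$ for all $x$.
\end{lemma}
\begin{proof}
We attach an array $(a^y_l)_{0\le l\le n-|y|}$ to each binary string $y$ of length at most $n$. The empty string gets $(a_0,\dots,a_n)$. For $|y|=i-1$, $0\le l\le n-i$ and $b\in\{0,1\}$, set
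\begin{equation}\label{eq:rec}
v^y_l=s_ia^y_{l+1}+u_ia^y_l+f^y_l,\qquad a^{yb}_l=\lambda_ba^y_l+\mu_bv^y_l.
\end{equation}
Here all coefficients of the errors $f^y_l\in\bar R$ are independent and uniform in $[N]$. Define $\widetilde G(x)=a^x_0$.

Without the errors, the recursion computes $G(x)$. Let $\Delta_i$ be the largest deviation from the error-free recursion at depth $i$. Then $\Delta_0=0$ and $\Delta_i\le N^5\Delta_{i-1}+2N^2$, so $\Delta_n\le N^{5n}=E$.

\emph{Hybrids.} In hybrid $H_i$, the arrays at depth $i$ are independent and uniform, and deeper arrays follow~\eqref{eq:rec}. The distribution of $\Pub$ is the same in every hybrid. Thus $H_0$ gives $\widetilde G$ and $H_n$ gives a uniform function. Suppose an adversary making $Q$ queries distinguishes $H_{i-1}$ from $H_i$ with advantage $\varepsilon\ge1/\poly(n)$.

For $|y|=i-1$ let $F(y)=(a^y_l,v^y_l)_{0\le l\le n-i}$. The two children of $y$ are an invertible linear function of $F(y)$. Condition on the planted instance. In $H_{i-1}$, the values of $F$ are independent samples from the distribution $\mathcal{D}$ obtained by applying~\eqref{eq:rec} to a uniform array. Making the values of $F$ uniform instead gives exactly $H_i$.

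A query to the hybrid can be answered with two queries to $F$, given $(s_j,u_j)_{j>i}$ and the deeper errors. By Fact~\ref{fact:zh}, we may build $F$ from $r=O(Q^3/\varepsilon)$ samples while keeping advantage $\varepsilon/2$. We take $r$ to be a power of two. The same fact lets us simulate $\pi$ and the deeper errors efficiently. It remains to generate $\Pub$ and the $r$ samples without knowing $s_i$.

\emph{Reduction.} We use Fact~\ref{fact:rlwe}(b), with $(\alpha,h_i)$ as the genuine sample. We draw $\rho_i$ and all data with index $j\ne i$ ourselves. Since $s_i,u_i\in R$, the real and imaginary parts of a sample from $\mathcal{D}$ are independent and identically distributed. We generate each part as follows.

Choose $a_0\in R_q$ uniformly. For $l=0,\dots,n-i$, run the linearization algorithm on $a_l$ to obtain $(z_l,c_l)$. Take a new challenge pair $(\alpha_l,b_l)$ and a new error $f_l\in R$ with coefficients uniform in $[N]$, and set
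\[
a_{l+1}=\alpha_l+z_l,\qquad v_l=b_l+c_l+f_l.
\]
The $a_l$ are independent and uniform because the $\alpha_l$ are. If the $b_l$ are uniform, then $(a_l,v_l)_l$ is uniform. If $b_l=\alpha_ls_i+e'_l$, then
\[
v_l=s_ia_{l+1}+u_ia_l+f_l+\big(e'_l-(u_ia_l+s_iz_l-c_l)\big).
\]
The last term has norm $\poly(n)$ by~\eqref{eq:lin}, and it does not depend on any of the errors $f$. Shifting $f_l$ by it changes the distribution of $f_l$ by $\poly(n)/N$. So the $r$ samples are negligibly close to independent samples from $\mathcal{D}$. This contradicts Fact~\ref{fact:rlwe}(b).
\end{proof}

Our networks will not supply independent keys $a_l$. The main lemma says that equidistributed keys are enough. We identify $(\bar\K/\bar R)^{n+1}$ with $\T^{D}$, where $D=2d(n+1)$.

\begin{lemma}[Main lemma]\label{lem:main}
Let $Z=(Z_0,\dots,Z_n)\in(\bar\K/\bar R)^{n+1}$ be jointly distributed with a planted instance. Suppose that for all instances outside a set of negligible probability,
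\begin{equation}\label{eq:equi}
\big|\E[e^{2\pi\iota c\cdot Z}\mid\text{instance}]\big|\le e^{-N}\qquad\text{whenever }c\in\Z^D\text{ and }0<\|c\|_\infty<C.
\end{equation}
Then there is a random $g:\cube\to\Z_q$, pseudo-random given $\Pub$, such that except with negligible probability,
\[
\Big|\re\ct\Big(\sum_lZ_lP_{x,l}\Big)-\frac{g(x)}q\Big|_\T\le N^{-7}\qquad\text{for all }x.
\]
\end{lemma}
\begin{proof}
The sum is well defined modulo $\bar R$ because $P_{x,l}\in\bar R$. For each instance satisfying~\eqref{eq:equi}, couple $Z$ with a uniform $U$ using Lemma~\ref{lem:smooth}. The failure probability $D\delta/2+(2C)^De^{-N}$ is negligible. For the other instances, draw $U$ independently.

The elements $a_l=\lfloor qU_l\rfloor$ are then uniform and independent of each other and of the instance. Apply Lemma~\ref{lem:tree} and let $g=\re\ct\widetilde G$. When the coupling succeeds, the distance in the statement is at most $2(n+1)\Lambda(\delta+1/q)E+E/q\le N^{-7}$.
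\end{proof}

Call a polynomial in $R[Y]$ \emph{short} if it is nonzero, has degree at most $n$, and has coefficients of norm at most $2C$. There are at most $(4C+1)^{d(n+1)}$ short polynomials. By (R4), every frequency $c\in\Z^{d(n+1)}$ with $0<\|c\|_\infty<C$ has a short polynomial $c^*$ such that
\begin{equation}\label{eq:dual}
2\,c\cdot(v,vy,\dots,vy^n)=\ct\big(v\,c^*(y)\big)\qquad\text{for all }v,y\in\K.
\end{equation}

\subsection{PRFs with uniform public multipliers}

\begin{lemma}\label{lem:root}
Except with negligible probability, a uniform $\alpha\in R_q$ is not a root modulo $q$ of any short polynomial.
\end{lemma}
\begin{proof}
Fix a short polynomial and a nonzero coefficient $v$. If $v$ vanishes in $k$ slots, it lies in $k$ distinct prime ideals, so its field norm is at least $2^k$ in absolute value. By (R2), $k\le d\log(4dC)$. In every other slot the polynomial is nonzero, and $\alpha$ is a root with probability at most $1/2$, independently across slots. The union bound gives
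\[
\big((4C+1)^{n+1}\cdot4dC\cdot2^{-m}\big)^d=2^{-d(n^4-O(n^3))}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $h_1,\dots,h_n\in R_q^\times$ and $\theta\in R_q$ be independent and uniform. Then
\[
t_{\theta,h}(x)=\frac1q\ct\Big(\theta\prod_ih_i^{x_i}\Big)\in\T
\]
is pseudo-random to $4n$ bits given $h=(h_1,\dots,h_n)$.
\end{theorem}
\begin{proof}
First let $h$ come from a planted instance with $u_i=e_i$ and no side information. The choice $z=\alpha a$, $c=h_ia$ makes the left side of~\eqref{eq:lin} zero. Take $(\lambda_0,\mu_0)=(1,0)$ and $(\lambda_1,\mu_1)=(0,1)$, so that $\prod_ih_i^{x_i}=P_x(\alpha)$ in $R_q$. Let $\theta'\in R_q$ be an independent uniform element and put $Z_l=(\theta+\iota\theta')\alpha^l/q$. Since $P_x\in R[Y]$,
\[
t_{\theta,h}(x)=\re\ct\Big(\sum_lZ_lP_{x,l}\Big).
\]

We check~\eqref{eq:equi} for $\alpha$ as in Lemma~\ref{lem:root}. The real and imaginary parts of $Z$ are independent and identically distributed, so it suffices to consider a nonzero frequency $c$ on the real part. The map $\theta\mapsto e^{2\pi\iota c\cdot\re Z}$ is a character of $R_q$. If it were trivial, \eqref{eq:dual} would give $\ct(\theta c^*(\alpha))\equiv0\pmod q$ for every $\theta$. As $q$ is odd, (R4) would then force $c^*(\alpha)=0$. So the character is nontrivial and has mean zero, and Lemma~\ref{lem:main} applies.

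Now condition on the efficiently testable event that all the $h_i$ are units. For uniform $h\in R_q^n$ it has probability at least $1-dmn/(4dmn)=3/4$. By Fact~\ref{fact:rlwe}(a), it has probability at least $1/2$ for planted $h$. On this event each $t_{\theta,h}(x)$ is uniform on $q^{-1}\Z/\Z$. Lemma~\ref{lem:round}, with $k=4n$, $q'=q$ and $o=0$, proves the theorem for planted units.

Finally, Fact~\ref{fact:rlwe}(a) implies that planted units are indistinguishable from uniform units. Both the real oracle and a uniform oracle can be simulated efficiently from $h$. So the conclusion carries over to uniform units.
\end{proof}

\section{Random networks vs.\ quantum learning}\label{sec:nets}

In this section and the next, $L$, $M$ and $\log\tau$ are bounded by polynomials in $n$.

\subsection{Pseudo-randomness of threshold networks}\label{sec:thr}

\begin{theorem}\label{thm:thr}
If $L\ge dmn$ and $M\ge4np_{\max}$, then the threshold network~\eqref{eq:thr} is pseudo-random to $n$ bits given $W$.
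\end{theorem}
\begin{proof}
Write $t(x)=\sum_jT_j(w_j\cdot x)$ modulo one, with uniform tables.

\emph{Reading $h$ from the weights.} Assign disjoint groups of $n$ indices $j$ to the $dm$ slots. Consider a slot $\nu$ with prime $p$, and fix a generator $\omega_\nu$ of $\mathbb{F}_p^\times$. Call $j$ in its group \emph{usable} if all entries of $w_j$ are less than $(p-1)\lfloor M/(p-1)\rfloor$. This has probability at least $1-np/M\ge1/2$. So every group has a usable index, except with probability $dm2^{-n}$. Let $j(\nu)$ be the first one.

Condition on which indices are usable. The entries of $w_{j(\nu)}$ then have independent uniform residues modulo $p-1$. These are independent of the quotients and of all other weights. Define $h_i\in R_q$ to have value $\omega_\nu^{w_{j(\nu),i}}$ in slot $\nu$. The $h_i$ are independent uniform units.

Conversely, $W$ can be sampled efficiently given $h$. Draw a fresh $W$ and overwrite the selected residues with the discrete logarithms of the slots of $h$. These logarithms are easy to compute because $p\le\poly(n)$. By Theorem~\ref{thm:uniform}, for an independent uniform $\theta$, the function $g=[t_{\theta,h}]_{4n}$ is pseudo-random given $W$.

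\emph{Placing $t_{\theta,h}$ in the tables.} Let $\epsilon_\nu\in R_q$ be $1$ in slot $\nu$ and $0$ elsewhere, and let $\theta_\nu\in[p]$ be the value of $\theta$ in slot $\nu$. Define
\[
T'_{j(\nu)}(z)=\theta_\nu\,\omega_\nu^z\ct(\epsilon_\nu)/q\in\T,
\]
and let all other tables $T'_j$ be zero. This is well defined because $p\epsilon_\nu=0$. Since $\theta\prod_ih_i^{x_i}=\sum_\nu\theta_\nu\omega_\nu^{w_{j(\nu)}\cdot x}\epsilon_\nu$, we have $\sum_jT'_j(w_j\cdot x)=t_{\theta,h}(x)$.

Draw independent uniform tables $T''_j$ and set $T_j=T'_j+T''_j$. These tables are uniform and independent of $W$, as the model requires. We now have $t=t_{\theta,h}+o$ with $o(x)=\sum_jT''_j(w_j\cdot x)$, and each $t(x)$ is uniform on $\T$. Apply Lemma~\ref{lem:round} with $k=n$, $q'=N^4$ and public data $(W,T'')$. Then delete $T''$.
\end{proof}

\subsection{Pseudo-randomness of Fourier networks}

Here $R$ is the real ring. Put $\kappa=2^{-13n^4}$ and $\tau_0=2^{14n^4}$. We first prove a real counterpart of Lemma~\ref{lem:root}. Elements of $R_q$ are lifted to have coefficients in $[q]$.

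\begin{lemma}\label{lem:realroot}
Let $y=\alpha/q\in\K$ for uniform $\alpha\in R_q$. Except with negligible probability, every short polynomial $c^*$ satisfies $\max_j|\sigma_j(c^*(y))|>\kappa$.
\end{lemma}
\begin{proof}
For constant polynomials this follows from (R2). Fix a short polynomial of degree $r\ge1$, with leading coefficient $v$. Write $\alpha=\lfloor qy'\rfloor$, where the coefficients of $y'$ are uniform in $[0,1)$. Replacing $y$ by $y'$ changes each $\sigma_j(c^*(y))$ by at most $2^{O(n^2)}/q\le\kappa$. So it suffices to bound the probability that $|\sigma_j(c^*(y'))|\le2\kappa$ for all $j$.

In that event, $\sigma_j(y')$ lies within $(2\kappa/|\sigma_j(v)|)^{1/r}$ of one of the $r$ complex roots of $\sigma_j(c^*)$. By (R5), the vector $(\sigma_j(y'))_j$ has density at most $1$. By (R2), $\prod_j|\sigma_j(v)|\ge1$. The probability is therefore at most
\[
\prod_{j=1}^d2r\big(2\kappa/|\sigma_j(v)|\big)^{1/r}\le\big(2n(2\kappa)^{1/n}\big)^d\le2^{-d(13n^3-n)}.
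\]
There are at most $2^{d(12n^3+O(n^2))}$ short polynomials, so a union bound finishes the proof.
\end{proof}

\begin{theorem}\label{thm:fou}
If $L\ge d$ and $\tau\ge\tau_0$, then the Fourier network~\eqref{eq:fou} is pseudo-random to $n$ bits given $W$.
\end{theorem}
\begin{proof}
Split each output weight of the first $d$ terms into two independent Gaussians, one of which has variance $\tau_0^2$. This writes $t=t'+o$, where
\[
t'(x)=\re\sum_{j=1}^d\Theta_je^{\iota w_j\cdot x}
\]
and the real and imaginary parts of the $\Theta_j$ are independent $\mathcal{N}(0,\tau_0^2)$ variables. The function $o$ is computed from $W$ and from independent coins, which we add to the public data.

The numbers $\cot(w_{j,i}/2)$ are independent standard Cauchy variables. Define $\xi_i\in\K$ by $\sigma_j(\xi_i)=\cot(w_{j,i}/2)$ for $j\le d$. Then $\xi_1,\dots,\xi_n$ determine $w_1,\dots,w_d$, and
\begin{equation}\label{eq:cayley}
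e^{\iota w_{j,i}}=\frac{\sigma_j(\xi_i)+\iota}{\sigma_j(\xi_i)-\iota}.
\end{equation}

\emph{Step 1: planting.} Given $h_i\in R_q$, we generate $\xi_i$ as follows. Draw $\xi_i^0\in\K$ whose embeddings are independent Cauchy variables conditioned to have magnitude at most $N$. Draw $\phi_i\in\K$ with coefficients uniform in $[0,1)$. Set
\begin{equation}\label{eq:xi}
\xi_i=\xi_i^0+\frac1N\Big\{\frac{h_i+\phi_i}q-N\xi_i^0\Big\}.
\end{equation}
The second term has embeddings of magnitude at most $2d/N$, so $|\sigma_j(\xi_i)|\le N+1$.

If $h_i$ is uniform, the second term is independent of $\xi_i^0$. Shifting a Cauchy variable by $\Delta$ changes its law by at most $|\Delta|$ in statistical distance, and the conditioning changes it by at most $1/N$. So for uniform $h$ the resulting weights are within distance $\poly(n)/N$ of the model. The whole distinguishing experiment can be simulated from $h$. By Fact~\ref{fact:rlwe}(a), it therefore suffices to prove the theorem when $h_i=\alpha s_i+e_i$.

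Let $y=\alpha/q$. By~\eqref{eq:xi}, $N\xi_i\equiv(h_i+\phi_i)/q$ modulo $R$. Hence there is $u_i\in R$ with
\begin{equation}\label{eq:near}
N\xi_i=s_iy+u_i+\varepsilon_i,\qquad\varepsilon_i=(e_i+\phi_i)/q.
\end{equation}
We have $\|\varepsilon_i\|\le(B+1)/q$ and $\|u_i\|\le N(N+1)+\Lambda B+1\le N^3$. Take $\rho_i=(\xi_i,\phi_i)$. To linearize $a\in R_q$, output $z=\lfloor ya\rfloor$ and $c=\lfloor N\xi_ia\rfloor$. Then
\[
u_ia+s_iz-c=\{N\xi_ia\}-s_i\{ya\}-\varepsilon_ia,
\]
which has norm at most $1+\Lambda(2B+1)$. So we have a planted instance in the sense of Definition~\ref{def:plant}.

\emph{Step 2: the network as a polynomial in $y$.} Take $\lambda_0=-\iota N$, $\lambda_1=\iota N$ and $\mu_0=\mu_1=1$. The determinant $-2\iota N$ is invertible modulo the odd number $q$. Extend each $\sigma_j$ to a map $\bar\K\to\mathbb{C}$, and define $A\in\bar\K$ by
\[
\sigma_j(A)=\frac{d\,\Theta_j}{\prod_i(N\sigma_j(\xi_i)-\iota N)}.
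\]
By~\eqref{eq:cayley} and (R5), $t'(x)=\re\ct\big(A\prod_i(N\xi_i+\lambda_{x_i})\big)$.

By~\eqref{eq:near}, the $i$-th factor differs from the $i$-th factor of $P_x(y)$ by at most $N/q$ in each embedding. Both factors have embeddings of magnitude at most $N^3$. So the two products differ by at most $N^{3n}/q$ in each embedding. Except with negligible probability, $|\sigma_j(A)|\le N\tau_0$ for all $j$. In that case, for all $x$,
\begin{equation}\label{eq:approx}
\Big|t'(x)-\re\ct\Big(\sum_lAy^lP_{x,l}\Big)\Big|\le\tau_0N^{3n+1}/q\le N^{-7}.
\end{equation}

\emph{Step 3: equidistribution.} Let $Z_l=Ay^l\bmod\bar R$. Condition on an instance for which $y$ satisfies Lemma~\ref{lem:realroot}. The law of $\Theta_j$ is invariant under rotations. So the real and imaginary parts of the $\sigma_j(A)$ are independent centered Gaussians, each with standard deviation at least $\tau_0N^{-3n}$.

As before, it suffices to consider a frequency $c$ on the real part with $0<\|c\|_\infty<C$. By~\eqref{eq:dual} and (R5),
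\[
c\cdot\re Z\equiv\frac1{2d}\sum_j\sigma_j(\re A)\,\sigma_j(c^*(y))\pmod1.
\]
The right side is a centered Gaussian with standard deviation at least $\tau_0N^{-3n}\kappa/(2d)\ge N$. Hence $|\E\, e^{2\pi\iota c\cdot\re Z}|\le e^{-2\pi^2N^2}$, which gives~\eqref{eq:equi}.

Lemma~\ref{lem:main} and~\eqref{eq:approx} now give a function $g$, pseudo-random given $W$ and the coins of $o$, such that $|t-g/q-o|_\T\le2N^{-7}$ everywhere, except with negligible probability. For any fixed $W$, the value $t(x)$ is Gaussian with variance $L\tau^2\ge1$, so its density modulo one is at most $2$. Apply Lemma~\ref{lem:round} with $k=n$ and $q'=q$.
\end{proof}

\subsection{Hardness of learning random networks}

\begin{corollary}\label{cor:learn}
Let $t$ be as in Theorem~\ref{thm:thr} or~\ref{thm:fou}. Suppose a polynomial-time quantum learner receives $W$, makes quantum membership queries to $f_t$, and outputs a classical or quantum circuit $\mathsf{h}$. Then $\Pr[\mathsf{h}(x)=f_t(x)]\le1/2+n^{-\omega(1)}$, where the probability is over the network, all measurements, and a uniform $x$.
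\end{corollary}
\begin{proof}
We use the distinguisher from~\cite{AGS}: run the learner, then test its hypothesis at a fresh uniform point $x$. Since $f_t$ is the first bit of $[t]_n$, replacing it by a uniform function $f$ changes the success probability negligibly. Suppose the learner makes $Q$ queries. By the hybrid argument of~\cite{BBBV}, flipping $f(x)$ changes its final state by $O(Q/\sqrt N)$ on average over $x$. The flip preserves the distribution of $f$ and reverses the correct answer. So the success probability is at most $1/2+O(Q/\sqrt N)$.
\end{proof}

\section{Random Hamiltonians vs.\ pseudo-random states}\label{sec:states}

We call $\ket{\psi_t}$ \emph{pseudo-random given $W$} if no adversary that receives $W$ distinguishes polynomially many copies of it from as many copies of an independent Haar-random state.

\begin{fact}[\cite{JLS}]\label{fact:jls}
If the values $t(x)\in\T$ are independent and uniform, then the average of $J$ copies of $\ket{\psi_t}$ is within trace distance $O(J^2/N)$ of the corresponding Haar average.
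\end{fact}

\subsection{Threshold and Fourier phases}

\begin{theorem}\label{thm:states}
Let $t$ be as in Theorem~\ref{thm:thr} or~\ref{thm:fou}. Given $W$, the unitary $D_t$ is indistinguishable from a uniformly random diagonal unitary, even with controlled and inverse queries. The state $\ket{\psi_t}$ is pseudo-random given $W$.
\end{theorem}
\begin{proof}
Replacing $t$ by $[t]_n/N$ changes $D_t$ by at most $2\pi/N$ in operator norm, for any function $t$. The new unitary, its inverse and their controlled versions each cost two queries to $[t]_n$. The first claim therefore follows from the pseudo-randomness of $[t]_n$. The second follows from the first and Fact~\ref{fact:jls}.
\end{proof}

A \emph{restricted Boltzmann machine (RBM) state} has amplitudes proportional to $e^{v_0\cdot x}\prod_k(1+e^{v_k\cdot x+b_k})$, with complex parameters. Each factor in the product is one hidden unit.

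\begin{corollary}
The states $\ket{\psi_t}$ of Theorem~\ref{thm:thr} are RBM states with polynomially many hidden units. Given $W$ and polynomially many copies, no efficient algorithm outputs a circuit preparing a state whose expected fidelity with $\ket{\psi_t}$ is non-negligible.
\end{corollary}
\begin{proof}
Interpolate a complex polynomial $S_j$ of degree at most $nM$ with $S_j(2^z)=e^{2\pi\iota T_j(z)}$ for $0\le z\le nM$. Factor it as a monomial times terms $1-X/\varrho$, where $\varrho$ ranges over its nonzero roots. Substituting $X=2^{w_j\cdot x}$ turns each such term into a hidden unit, and the monomial contributes to $v_0$.

For the second claim, run the algorithm on $J$ copies and apply a swap test to its output and one more copy. For a Haar-random input, the expected fidelity is at most $(J+1)/(J+N)$~\cite{BM}. A non-negligible fidelity would thus contradict Theorem~\ref{thm:states}.
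\end{proof}

\subsection{Hopfield phases}

A polynomial of small degree is not a pseudo-random function, because its high-order differences vanish. For states, however, it is enough to be indistinguishable from a random polynomial. Write $x^S=\prod_{i\in S}x_i$, and let $U_r(x)=\sum_{|S|\le r}\varphi_Sx^S$ have independent uniform coefficients $\varphi_S\in\T$. The next lemma uses a standard uniqueness argument for tensor decompositions.

\begin{lemma}\label{lem:design}
Fix an integer $c\ge1$, and let $K_0=8c+4$ and $J\le n^c$. The average of $J$ copies of $\ket{\psi_{U_{K_0}}}$ is negligibly close to the Haar average in trace distance.
\end{lemma}
\begin{proof}
Index the averaged density matrix by tuples $X=(x_1,\dots,x_J)$ of points of $\cube$. Its $(X,X')$ entry is $N^{-J}$ if the two tuples have the same moments $\sum_ax_a^S$ for all $|S|\le K_0$, and is zero otherwise. For the state in Fact~\ref{fact:jls}, the condition is instead that $X'$ is a permutation of $X$.

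Call $X$ \emph{determined} if every tuple with the same moments is a permutation of $X$. Both matrices are block diagonal with respect to determined and undetermined tuples, and they agree on the first block. So it suffices to show that a uniform $X$ is determined, except with negligible probability.

Encode $x_a$ by $z_a\in\{\pm1\}^{n+1}$, using one sign for each bit and an extra coordinate equal to $1$. By Hoeffding's inequality, except with negligible probability, $|z_a\cdot z_b|\le2n^{3/4}$ for all $a\ne b$. Put $r=4c+1$. The Gram matrix of the tensors $z_a^{\otimes r}$ is then strictly diagonally dominant, so these tensors are linearly independent.

Suppose $X'$ has the same moments. Since $K_0=2r+2$, the two tuples give the same matrix $\sum_az_a^{\otimes(r+1)}(z_a^{\otimes(r+1)})^\top$. Comparing column spaces, each encoded point $z'$ of $X'$ satisfies $z'^{\otimes(r+1)}=\sum_ac_az_a^{\otimes(r+1)}$ for some scalars $c_a$. Choose $a$ with $c_a\ne0$. On the first $r$ factors, apply a linear functional that is $1$ on $z_a^{\otimes r}$ and $0$ on the other $z_b^{\otimes r}$. This shows that $z_a$ is a multiple of $z'$, and the extra coordinate forces $z'=z_a$. Finally, equality of the moments of order $r$ and linear independence force each $z_a$ to occur exactly once in $X'$.
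\end{proof}

\begin{theorem}\label{thm:hop}
Let $L\ge dmn^2$ and $M\ge4np_{\max}$, and let $K=K(n)\le n$ tend to infinity. For the Hopfield network~\eqref{eq:hop}, the state $\ket{\psi_t}$ is pseudo-random given $W$.
\end{theorem}
\begin{proof}
Fix an adversary using at most $n^c$ copies, and let $K_0=8c+4$. For large $n$ we have $K\ge K_0$. Consider the hybrid states with phases $t+U_r$ for $0\le r\le K_0$, where $U_r$ is independent of the network. The first is $\ket{\psi_t}$ up to a global phase. Copies of the last are negligibly close to copies of a Haar-random state, by Lemma~\ref{lem:design} and the invariance of Haar measure under $D_t$. We compare hybrids $r-1$ and $r$.

Assign disjoint groups of $n^2$ indices to the slots. For a slot $\nu$ with prime $p$, call $j$ usable if $r_j=r$ and every entry of $w_j$ is less than $p\lfloor M/p\rfloor$ and nonzero modulo $p$. This has probability at least $(1-np/M-n/p)/K\ge1/(2n)$. So, except with negligible probability, each group has a first usable index $j(\nu)$.

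Let $h_i$ have value $w_{j(\nu),i}\bmod p$ in slot $\nu$. As in Theorem~\ref{thm:thr}, the $h_i$ are independent uniform units, and $W$ can be sampled efficiently given $h$.

Draw $\theta\in R_q$ uniformly. For each $\nu$, add $\theta_\nu\ct(\epsilon_\nu)/q$ modulo one to the output weight of term $j(\nu)$. This does not change the joint distribution of $W$ and the output weights. Modulo one, it adds to $t$ the function
\[
\frac1q\ct\Big(\theta\Big(\sum_ix_ih_i\Big)^r\Big)=\sum_{|S|=r}t_{r!\theta,h}(\mathbf{1}_S)\,x^S+(\text{terms of degree less than }r),
\]
where we used $x_i^2=x_i$. The terms of lower degree are absorbed by the uniform polynomial $U_{r-1}$. Jointly with $W$, hybrid $r-1$ therefore has the same distribution as the state with phase
\[
t+U_{r-1}+\sum_{|S|=r}t_{r!\theta,h}(\mathbf{1}_S)\,x^S,
\]
in which $t$ and $U_{r-1}$ are independent of $\theta$.

All prime factors of $q$ exceed $r$, so $r!\theta$ is uniform. Since $r$ is constant, this state can be prepared to negligible error using $\binom nr=\poly(n)$ classical queries to $[t_{r!\theta,h}]_{4n}$. By Theorem~\ref{thm:uniform}, we may replace the answers by independent uniform values. This gives hybrid $r$, up to negligible error.
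\end{proof}

\appendix
\section{Distinguishing parity phases}\label{app}

The following unconditional fact shows that Theorem~\ref{thm:states} fails for parity terms, and also for weights in $\{0,1\}$.

\begin{theorem}
Let $L\le\poly(n)$. Suppose that $t(x)=\sum_{j=1}^L\theta_j(-1)^{w_j\cdot x}$ for arbitrary unknown $\theta_j\in\mathbb{R}$ and $w_j\in\cube$, or that $t$ is the network~\eqref{eq:thr} with $M=2$. Then $O(L)$ queries suffice to distinguish $D_t$ efficiently from a random diagonal unitary, with constant advantage.
\end{theorem}
\begin{proof}
Let $k=\lceil\log L\rceil+4$. For $v_1,\dots,v_k\in\cube$ put
\[
\Delta=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}\,t\Big(\bigoplus_{l\in S}v_l\Big).
\]
In the first case, choose the $v_l$ uniformly. Term $j$ contributes $\theta_j\prod_l(1-(-1)^{w_j\cdot v_l})$, which is nonzero with probability at most $2^{-k}$. In the second case, let the $v_l$ be the first $k$ unit vectors. Term $j$ contributes zero unless $w_{j,1}=\dots=w_{j,k}=1$. In both cases $\Delta=0$ with probability at least $15/16$.

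Prepare a qubit in the state $\ket+$. Controlled on it, write into $2^{k-1}$ registers either the points with $|S|$ even or the points with $|S|$ odd. Apply $D_t$ to each register, erase the registers, and measure the qubit in the Hadamard basis. The outcome is $+$ with probability $\cos^2(\pi\Delta)$. For a random diagonal unitary, $\Delta$ is uniform whenever the $v_l$ are linearly independent, so this probability averages to $1/2+o(1)$.
\end{proof}

\end{document}
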